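# Delay-Agnostic Decentralized SGD under Non-Convexity: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Asynchronous Decentralized SGD (ADSGD), each agent averages the models it last received and never waits. With convex local objectives and exact gradients, the method converges with step sizes that ignore the delays. The non-convex theory instead needs step sizes that shrink with the communication delay. This paper determines when that dependence can be removed. To every smooth dissipative objective $f$ we associate a compact convex set, its *convex attractor*. Up to arbitrarily small perturbations of $f$, this set is exactly the worst-case limit set of ADSGD with small step sizes, for every network and every split of the data. Consequently, ADSGD converges robustly under all delays if and only if the gradient flow of $f$ has a convex Lyapunov function. Sufficiency holds with stochastic gradients, unbounded delays and no bound on data heterogeneity. When the criterion fails with a margin, delays logarithmic in the inverse step size prevent convergence, and this order is sharp. Such a failure occurs even for a Polyak–Łojasiewicz objective on three agents.

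## 1 Introduction

Large models are often trained on data that cannot be gathered in one place. In decentralized optimization, $n\ge2$ agents that communicate only with their neighbors solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where agent $i$ can sample stochastic gradients of $f_i$ only.

Waiting for slow agents and slow links is costly. ADSGD avoids it in the simplest way: an agent that finishes a gradient mixes its model with the neighbor models in its buffer, takes a step, and broadcasts the result. Since delays are rarely known in advance, one would like the method to be *delay-agnostic*, meaning that one step size works for every pattern of delays. Wu et al. [2, 3] proved this for convex $f_i$ and exact gradients. Zhou and Pu [1] point to the difficulty of extending that result to non-convex objectives and stochastic gradients. Their theorem frees the step size from the computation delay, but the step size and the neighbor weights must shrink like $1/D$, where $D$ bounds the communication delay.

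We locate the exact boundary. For an objective with a single stationary point $x^*$, the main result (Theorem 3.15) reads as follows.

> ADSGD is delay-agnostic, robustly to small perturbations of $f$, if and only if some differentiable **convex** function $U$, minimized at $x^*$, satisfies $\langle\nabla U(x),\nabla f(x)\rangle>0$ for all $x\ne x^*$.

The reason is that delayed links act as memory. They can keep many versions of the model in circulation, each following the gradient flow, and they can make the agents form convex combinations of these versions. A measure of progress must survive both operations.

### 1.1 Related Work

**Delay-agnostic methods.** The closest results are those of Wu et al. [2, 3]. With exact gradients, they allow unbounded delays if every $f_i$ is strongly convex, and arbitrary bounded delays if every $f_i$ is convex. Non-convex guarantees that avoid the maximum delay are known for other protocols. These use a server [4, 5], averaging without communication delay [6], or a pivot agent that discards outdated gradients [7]. Our negative results do not apply to such protocols.

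**Non-convex asynchronous methods.** Delayed averaging combined with gradient steps goes back to Tsitsiklis, Bertsekas and Athans [8]. Zhou and Pu [1] analyze ADSGD as block-coordinate descent and introduce the two-step-size form used here. Yazdani and Hale [9] treat asynchronous coordinate descent under the Polyak–Łojasiewicz (PŁ) condition and bounded delays. Zhou et al. [10] allow unbounded delays in a centralized scheme, with decreasing step sizes matched to the growth of the delays.

**Exact conditions and counterexamples.** For linear iterations $x\leftarrow Ax+b$, Chazan and Miranker [11] showed that convergence under all delays is equivalent to $|A|$ having spectral radius below one. Theorem 3.15 plays this role for ADSGD. It is known that two agents can swap stale values forever [12, Section 7.1], and that multiple equilibria can force asynchronous oscillation in discrete systems [13]. Our construction builds on the swapping idea and works even with a unique stationary point. Jongeneel and Schwan [14] give a necessary condition for a flow to have a convex Lyapunov function. Lemma 3.8 gives a necessary and sufficient one in our setting.

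We also adapt two classical tools: Hahn–Banach separation between Lyapunov functions and measures [15], and the Poisson equation of stochastic approximation [16].

### 1.2 Main Contributions

- We define the convex attractor $\mathcal K_f$ and show that ADSGD is delay-agnostic for a target set exactly when that set contains $\mathcal K_f$. Equivalently, the target contains the minimizers of a convex Lyapunov function.
- We prove that ADSGD approaches any given neighborhood of $\mathcal K_f$ geometrically in mean square, with step sizes independent of all delays. The objectives may be non-convex, the gradients stochastic and the delays unbounded.
- For objectives with a unique stationary point, we show that the tolerable delay is infinite when the criterion holds and $\Theta\big(\frac\alpha\beta\log\frac1\alpha\big)$ when it fails with a margin. Here $\alpha,\beta$ are the step sizes of [1]. The requirement $D=O(\alpha/\beta)$ in [1] is necessary up to the logarithm.

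## 2 The algorithm

### 2.1 ADSGD

Let $W=(w_{ij})$ be the weight matrix and $\mathcal N_i$ the set of neighbors of agent $i$. Fix step sizes $0<\beta\le\alpha$, and put
$$\gamma=\beta/\alpha,\qquad \tilde W=(1-\gamma)I+\gamma W.$$
At iteration $k\ge0$, one agent $i=i_k$ performs
$$x_i^{k+1}=\sum_{j}\tilde w_{ij}\,x_j^{s_{ij}^k}-\beta g^k,\tag{2}$$
and all other agents keep their iterates. Here $g^k$ estimates $\nabla f_i(x_i^k)$. The index $s_{ij}^k\le k$ identifies the version of $x_j$ that agent $i$ reads, and $s_{ii}^k=k$. The choice $\beta=\alpha$ is plain ADSGD.

The sequence $(i_k,s_{ij}^k)$ is the *schedule*. It is *in-order* if each $s_{ij}^k$ is nondecreasing along the updates of agent $i$.

As in [12], a run starts from a deterministic *initial history* $\{x_j^s:-H\le s\le0\}$, and $s_{ij}^k\ge-H$. The case $H=0$ means that no older messages are in transit at the start.

### 2.2 Notation

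We write $\mathbb B_R$ for the closed ball of radius $R$ about the origin, $h_S(u)=\max_{x\in S}\langle u,x\rangle$ for a compact set $S$, and $\bar x^k=\frac1n\sum_ix_i^k$. A function is *smooth* if its gradient is Lipschitz. The smallest positive entry of $W$ is $\underline w$. With $\dagger$ denoting the pseudoinverse, let
$$\Gamma=1+\max_i\sum_j\big|[(I-W)^\dagger]_{ij}\big|\le1+\frac{\sqrt n}{1-\lambda_2(W)}.$$

## 3 Convergence Analysis

All proofs are in Appendix B.

### 3.1 Assumptions

The following assumptions hold throughout.

**Assumption 3.1.** Each $f_i$ is $L$-smooth. The average is dissipative: $\langle x,\nabla f(x)\rangle\ge b_1\|x\|^2-b_2$ for some $b_1,b_2>0$.

**Assumption 3.2.** Conditionally on the iterates up to time $k$, the estimate $g^k$ is unbiased and has variance at most $\sigma^2$.

**Assumption 3.3.** $W$ is symmetric and stochastic, its diagonal is positive, and its graph is connected.

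**Assumption 3.4 (Asynchrony).** The schedule is deterministic. Every agent $i$ updates infinitely often, and $s_{ij}^k\to\infty$ for each $j\in\mathcal N_i$.

A schedule is *$(B,D)$-bounded* if every agent updates in any $B$ consecutive iterations and $k-s_{ij}^k\le D$ always. This is the asynchrony assumption of [1].

As in [3], we measure progress in epochs. Let $k_0=-H$. Let $k_{r+1}$ be the least $k$ such that every $x_i^s$ with $s\ge k$ was computed by an update that read only indices at least $k_r$. Put $r(k)=\max\{r:k_r\le k\}$. Assumption 3.4 gives $r(k)\to\infty$, and a $(B,D)$-bounded schedule has $r(k)\ge\lfloor k/(B+D)\rfloor$.

**Remark 3.5.** Dissipativity concerns only the average $f$. It holds, for example, for a Lipschitz loss with weight decay. No similarity between the $f_i$ is assumed.

### 3.2 The Convex Attractor

**Definition 3.6.** Let $\delta\in\mathbb R$. A nonempty compact set $S$ is *$\delta$-sustained* if every unit vector $u$ has a *witness* $x\in S$ with
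$$\langle u,x\rangle=h_S(u)\qquad\text{and}\qquad\langle u,\nabla f(x)\rangle\le\delta.$$
A *trap* is a set that is $\delta$-sustained for some $\delta<0$.

Thus the gradient flow initially pushes the convex hull of a trap outward in every direction. For example, the $d+1$ vertices of a simplex form a trap if $\nabla f$ points into the interior of the simplex at each of them.

**Lemma 3.7.** For each $\delta\ge0$ there is a largest $\delta$-sustained set $\mathcal K^\delta$. It is convex and contains every stationary point, and $\bigcap_{\delta>0}\mathcal K^\delta=\mathcal K^0$. For every unit vector $u$,
$$x\in\mathcal K^\delta,\ \ \langle u,x\rangle=h_{\mathcal K^\delta}(u)\quad\Longrightarrow\quad\langle u,\nabla f(x)\rangle\ge\delta.\tag{3}$$

We call $\mathcal K_f:=\mathcal K^0$ the *convex attractor* of $f$. A *convex Lyapunov function* is a differentiable convex $U:\mathbb R^d\to\mathbb R$ with $\langle\nabla U,\nabla f\rangle>0$ outside $\arg\min U$.

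**Lemma 3.8.**

(a) Every convex Lyapunov function satisfies $\mathcal K_f\subseteq\arg\min U$.

(b) There is a smooth convex Lyapunov function $U\ge0$ with $U^{-1}(0)=\mathcal K_f$. It can be chosen equal to $A_1\|x\|^2-A_2$ outside a ball, with $A_1>0$.

### 3.3 Convergence of ADSGD

The next lemma turns a Lyapunov inequality for the average objective into a bound for every agent under every schedule. Fix a stationary point $x^\circ$ of $f$, and put $\Lambda=\Gamma L$ and $\zeta=\Gamma\max_i\|\nabla f_i(x^\circ)\|$.

**Lemma 3.9.** Let $V\ge0$ be $1$-strongly convex and $M$-smooth, and suppose that
$$\langle\nabla V,\nabla f\rangle\ge\mu(V-\nu)\quad\text{on }\mathbb R^d,\tag{4}$$
where $0<\mu\le L$ and $\nu\ge0$. There are absolute constants $c_0,C_0>0$ such that $\beta\le\alpha\le c_0\underline w\mu/(M\Lambda^2)$ implies
$$\mathbb EV(x_i^k)\le C_0\left[\Big(1-\frac{\beta\mu}2\Big)^{r(k)}V_0+\nu+\frac{M\beta\sigma^2}\mu+\frac{M\Lambda^2\alpha^2(\zeta^2+\sigma^2)}{\mu^2}\right]$$
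for all $i$ and $k\ge0$. Here $V_0$ is the maximum of $V$ over the initial history.

**Theorem 3.10.** For every $\epsilon>0$ there are $\alpha_0,\mu,C>0$, depending only on $\epsilon$, $W$ and the $f_i$, such that for all $\beta\le\alpha\le\alpha_0$,
$$\mathbb E\operatorname{dist}^2(x_i^k,\mathcal K_f)\le\epsilon+C\Big[(1+R_0^2)(1-\mu\beta)^{r(k)}+\beta\sigma^2+\alpha^2(1+\sigma^2)\Big],\tag{5}$$
where $R_0$ bounds the norms in the initial history. Moreover:

(a) There is $\delta=\delta(\epsilon,f)>0$ such that (5) also holds when ADSGD is run on any smooth $\tilde f_i$ with $\sup_x\|\nabla\tilde f_i-\nabla f_i\|\le\delta$. The set $\mathcal K_f$ is unchanged, and the constants may depend on the $\tilde f_i$.

(b) If $\mathcal K_f=\{x^*\}$ and $f$ is strongly convex near $x^*$, then (5) holds for the original problem with $\epsilon=0$.

**Remark 3.11.** The schedule enters (5) only through $r(k)$. As observed in [1], maximum-norm arguments are obstructed by the fact that maxima and expectations do not commute. Convexity of $V$ avoids this: it bounds an update by a weighted average of earlier values, so expectations can be taken first.

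### 3.4 Non-convergence of ADSGD

**Theorem 3.12.** Let $S$ be a trap, $P=\operatorname{conv}S$ and $\epsilon>0$. There are $\alpha_0,C>0$ such that, for all $\beta\le\alpha\le\alpha_0$, some exact-gradient run has the following properties:

1. The initial history lies in $P$, the agents update cyclically, and the schedule is $(n,D)$-bounded with $D\le C\frac\alpha\beta\log\frac1\alpha$.
2. Every iterate lies within $\epsilon$ of $P$.
3. Every agent comes within $\epsilon$ of every point of $P$ infinitely often.

If $d=2$ and $S$ is the vertex set of a convex polygon, there is also an in-order run with property 1 whose iterates all lie within $\epsilon$ of $\partial P$.

The theorem holds for every admissible network and every split of $f$, including $f_i=f$. Its delay bound has the right order, as the next result shows by adapting the classical agreement argument of [8].

**Theorem 3.13.** Fix $B$. There are $c,C,\alpha_0>0$ such that, for $\beta\le\alpha\le\alpha_0$, every exact-gradient run with a $(B,D)$-bounded schedule and $D\le c\frac\alpha\beta\log\frac1\alpha$ satisfies
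$$\liminf_k\|\nabla f(\bar x^k)\|^2\le C\sqrt\alpha.$$
If $x^*$ is the only stationary point, then $\limsup_k\max_i\|x_i^k-x^*\|\to0$ as $\alpha\to0$, uniformly over these runs.

### 3.5 The Characterization

**Definition 3.14.** ADSGD is *delay-agnostic* for a nonempty closed set $X$ if, for every $\epsilon>0$, there is $\delta>0$ with the following property. For all smooth $\tilde f_i$ with $\sup_x\|\nabla\tilde f_i-\nabla f_i\|\le\delta$, there is $\alpha_0>0$ such that every run on the $\tilde f_i$ with $\beta\le\alpha\le\alpha_0$ satisfies
$$\limsup_k\max_i\mathbb E\operatorname{dist}^2(x_i^k,X)\le\epsilon.$$

**Theorem 3.15.** The following are equivalent:

(a) ADSGD is delay-agnostic for $X$.

(b) $\mathcal K_f\subseteq X$.

(c) Some convex Lyapunov function satisfies $\arg\min U\subseteq X$.

The equivalence remains true if (a) is restricted to exact gradients, $\beta=\alpha$, and schedules that are $(n,D)$-bounded for some $D$.

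In particular, the answer depends on neither the network, the noise level, nor the split of the data.

**Remark 3.16.** The perturbation in Definition 3.14 serves only to turn a $0$-sustained set into a trap, and it can often be dropped. Let $f_\lambda=f+\frac\lambda2\|x\|^2$, and suppose $0\in\operatorname{int}\mathcal K_{f_\lambda}$ for all $\lambda$ in an open interval of positive numbers. For $\lambda<\lambda'$ in this interval, a witness $x$ for $u$ in $\mathcal K_{f_{\lambda'}}$ satisfies
$$\langle u,\nabla f_\lambda(x)\rangle\le-(\lambda'-\lambda)\,h_{\mathcal K_{f_{\lambda'}}}(u).$$
So $\mathcal K_{f_{\lambda'}}$ is a trap for $f_\lambda$. The attractors therefore form a monotone family of compact convex sets, which is Hausdorff continuous outside a countable set of $\lambda$. At each continuity point, Theorems 3.10 and 3.12 show that the set of all limit points of exact-gradient runs on $f_\lambda$ tends to $\mathcal K_{f_\lambda}$ as $\alpha\to0$.

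**Corollary 3.17.** Suppose $x^*$ is the only stationary point. Let $D_\epsilon(\alpha,\beta)$ be the supremum of the $D$ for which all $(n,D)$-bounded exact-gradient runs satisfy $\limsup_k\max_i\|x_i^k-x^*\|\le\epsilon$. For each sufficiently small $\epsilon$ and all $\beta\le\alpha\le\alpha_0(\epsilon)$,
$$D_\epsilon(\alpha,\beta)=\begin{cases}\infty,&\text{if }\mathcal K_f=\{x^*\},\\[2pt]\Theta\big(\frac\alpha\beta\log\frac1\alpha\big),&\text{if }f\text{ has a trap.}\end{cases}$$

## 4 Examples

### 4.1 Objectives That Tolerate All Delays

**Proposition 4.1.** We have $\mathcal K_f=\{x^*\}$ in each of the following cases:

(a) $\langle\nabla f(x),x-x^*\rangle>0$ for all $x\ne x^*$.

(b) $f$ is $C^2$, its mixed second derivatives are nonpositive, and $x^*$ is its only stationary point.

Case (a) includes star-convex objectives with a unique minimizer, as well as strongly convex averages of non-convex $f_i$. If $\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$, then Lemma 3.9 with $V=\frac12\|x-x^*\|^2$ gives the explicit condition $\alpha\le c_0\underline w\mu/(\Gamma L)^2$.

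### 4.2 Objectives That Do Not

By Theorem 3.15, ADSGD can be delay-agnostic for the stationary set only if that set is convex. Even the PŁ condition with a unique minimizer is not sufficient. The next examples need neither reordered messages nor a prepared history.

**Proposition 4.2.** Let $n=3$, $d=2$ and $w_{ij}=1/3$. Each of the following occurs for fixed objectives and all sufficiently small $\beta\le\alpha$. The runs use exact gradients, $H=0$, cyclic updates, and an in-order schedule with $D=O\big(\frac\alpha\beta\log\frac1\alpha\big)$.

(a) All $f_i$ equal one $C^\infty$ PŁ function whose only stationary point is $0$, but $\|x_i^k\|\ge5$ for all $i$ and $k$.

(b) The $f_i$ are $1$-smooth and bounded below, and all agents start at the same point, but $\liminf_k\|\nabla f(\bar x^k)\|\ge1/3$.

Example (b) meets all assumptions of the ADSGD theorem in [1] except its step size condition, which forces $D=O(\alpha/\beta)$. That condition is therefore necessary up to a logarithm. For plain ADSGD under delay bound $D$, every step size in an interval $[e^{-D/C},\alpha_0]$ can fail.

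## 5 Conclusion

ADSGD tolerates arbitrary delays, in the robust sense, exactly when the gradient flow has a convex Lyapunov function. In the presence of a trap, delays of order $\frac\alpha\beta\log\frac1\alpha$ already prevent convergence.

Three questions remain. We do not decide every borderline objective without perturbation. The constants in Theorem 3.10 are not explicit unless a Lyapunov function is given. Finally, our general necessity proof uses initial histories and out-of-order reads, and the exact criterion for in-order schedules may be weaker.

# Appendix

## A Comparison of Guarantees

All rows concern recursion (2), with $\beta=\alpha$ in [3].

| Result | Objectives | Gradients | Delays | Delay-free step size | Guarantee |
|---|---|---|---|---|---|
| [3] | each $f_i$ strongly convex | exact | unbounded | yes | converges to a fixed point |
| [3] | each $f_i$ convex | exact | bounded | yes | converges to a fixed point |
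| [1] | each $f_i$ bounded below | stochastic | $D=O(\alpha/\beta)$ | no | small average gradient |
| Theorem 3.10 | $f$ dissipative | stochastic | unbounded | yes | approaches $\mathcal K_f$ |

## B Convergence Proof

### B.1 Proof of Lemma 3.7

By dissipativity, $f$ is coercive and has a stationary point. Each stationary point forms a $0$-sustained set.

Let $x\ne0$ have maximal norm in a $\delta$-sustained set. It is the only possible witness for $u=x/\|x\|$, so $b_1\|x\|^2-b_2\le\delta\|x\|$. Hence all $\delta$-sustained sets lie in one ball.

Let $\mathcal K^\delta$ be the closure of their union. Given $u$, choose $\delta$-sustained sets $S_l$ with $h_{S_l}(u)\to h_{\mathcal K^\delta}(u)$. Any limit point of their witnesses is a witness in $\mathcal K^\delta$. So $\mathcal K^\delta$ is the largest $\delta$-sustained set. Its convex hull has the same witnesses, so it is convex.

Likewise, as $\delta\downarrow0$, limit points of witnesses in $\mathcal K^\delta$ show that $\bigcap_{\delta>0}\mathcal K^\delta$ is $0$-sustained. It therefore equals $\mathcal K^0$.

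Suppose (3) fails at $(x,u)$. Solve $\dot y=-\nabla f(y)+\delta u$ with $y(0)=x$. Since $\langle u,\dot y(0)\rangle>0$, the set $S=\mathcal K^\delta\cup y([0,1])$ is strictly larger than $\mathcal K^\delta$.

Let $v$ be a unit vector. If $h_S(v)=h_{\mathcal K^\delta}(v)$, the old witness works for $S$. Otherwise $h_S(v)$ is attained at some $y(t)$ with $t>0$. There $\langle v,\dot y(t)\rangle\ge0$, so $\langle v,\nabla f(y(t))\rangle\le\delta\langle v,u\rangle\le\delta$. Thus $S$ is $\delta$-sustained, contradicting maximality. ∎

### B.2 Proof of Lemma 3.8

**Part (a).** Let $x$ maximize $U$ over $\mathcal K_f$, and suppose $u=\nabla U(x)\ne0$. Let $y$ be a witness for $u/\|u\|$. Then
$$U(x)\ge U(y)\ge U(x)+\langle u,y-x\rangle\ge U(x).$$
Equality holds throughout, so $y$ minimizes $U-\langle u,\cdot\rangle$ and $\nabla U(y)=u\neq0$. The Lyapunov property gives $\langle u,\nabla f(y)\rangle>0$, contradicting the choice of $y$. Hence $x$ minimizes $U$, and so does every point of $\mathcal K_f$.

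**Part (b).** Choose $R$ such that $\mathcal K^1\subset\operatorname{int}\mathbb B_R$ and $\langle x,\nabla f(x)\rangle>0$ for $\|x\|\ge R$. For Steps 1 and 2, fix $\delta\in(0,1]$ and write $K=\mathcal K^\delta$.

*Step 1: a function that decreases on $\partial K$.* Put $\rho=\delta/(2L)$. Shifting each witness by $\rho u$ shows that $\mathcal K_f+\mathbb B_\rho$ is $\delta$-sustained, so it lies in $K$. Let $Y$ be uniform on $\mathbb B_\rho$, and set
$$F_0(x)=\tfrac12\mathbb E\operatorname{dist}^2(x+Y,K).$$
This function is smooth, convex, nonnegative, and zero on $\mathcal K_f$.

For $x\in K$, let $p$ be the projection of $x+Y$ on $K$. Then $\|p-x\|\le\rho$, and $x+Y-p$ is an outer normal at $p$. By (3),
$$\langle\nabla F_0(x),\nabla f(x)\rangle=\mathbb E\langle x+Y-p,\nabla f(x)\rangle\ge\tfrac\delta2\,\mathbb E\operatorname{dist}(x+Y,K).$$
The right side is nonnegative on $K$ and positive on $\partial K$.

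*Step 2: correction outside $K$.* Let $E=\mathbb B_{2R}\setminus\operatorname{int}K$. Let $\mathcal C$ be the cone of finite nonnegative combinations of the functions
$$\tfrac12(\langle u,x\rangle-c)_+^2,\qquad\|u\|=1,\quad c\ge h_K(u).$$
These functions are smooth and convex, and they vanish on $K$ together with their gradients. We claim that some $F_1\in\mathcal C$ satisfies $\langle\nabla(F_0+F_1),\nabla f\rangle>0$ on $E$.

If not, these inner products form a convex subset of $C(E)$ disjoint from the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\omega$ on $E$ with
$$\int\langle\nabla(F_0+F_1),\nabla f\rangle\,d\omega\le0\qquad\text{for all }F_1\in\mathcal C.$$
Taking $F_1=0$ and using Step 1 shows that $\operatorname{supp}\omega\not\subseteq K$. Scaling $F_1$ shows that
$$\int(\langle u,x\rangle-c)_+\langle u,\nabla f(x)\rangle\,d\omega(x)\le0\qquad\text{whenever }c\ge h_K(u).\tag{6}$$

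Put $S=K\cup\operatorname{supp}\omega$, and suppose $h_S(u)>h_K(u)$. For each $c\in[h_K(u),h_S(u))$, inequality (6) yields $x\in\operatorname{supp}\omega$ with $\langle u,x\rangle>c$ and $\langle u,\nabla f(x)\rangle\le0$. Letting $c\uparrow h_S(u)$ produces a witness. All other directions have witnesses in $K$. So $S$ is $\delta$-sustained and strictly larger than $K$, a contradiction. This proves the claim.

Set $U_\delta=F_0+F_1$. Then $\langle\nabla U_\delta,\nabla f\rangle$ is nonnegative on $\mathbb B_{2R}$ and positive on $\mathbb B_{2R}\setminus\mathcal K^\delta$.

*Step 3: summation.* Rescale each $U_{1/l}$ to be $2^{-l}$-smooth, and put $\tilde U=\sum_{l\ge1}U_{1/l}$. Each term vanishes with its gradient on $\mathcal K_f$, so the series and its gradient converge locally uniformly. The sum is convex, $1$-smooth, nonnegative, and zero on $\mathcal K_f$. By Lemma 3.7, $\langle\nabla\tilde U,\nabla f\rangle>0$ on $\mathbb B_{2R}\setminus\mathcal K_f$.

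*Step 4: extension to $\mathbb R^d$.* Let $\Psi(x)=A_1(\|x\|^2-2R^2)$. For large $A_1$, we have $\Psi-\tilde U\le-1$ on $\mathbb B_R$ and $\Psi-\tilde U\ge1$ outside $\mathbb B_{2R}$. Take a convex $C^\infty$ function $\chi$ with $\chi(t)=t_+$ for $|t|\ge1$, and set
$$U=\tilde U+\chi(\Psi-\tilde U).$$
The map $(p,q)\mapsto p+\chi(q-p)$ is convex and nondecreasing in both arguments, so $U$ is convex. It equals $\tilde U$ on $\mathbb B_R$ and $\Psi$ outside $\mathbb B_{2R}$, and it is smooth. In between, $\nabla U$ is a convex combination of $\nabla\tilde U$ and $\nabla\Psi$, both of which have positive inner product with $\nabla f$.

Thus $\langle\nabla U,\nabla f\rangle>0$ outside $\mathcal K_f$. Since $U\ge0$, this also gives $U^{-1}(0)=\mathcal K_f$. ∎

### B.3 Proof of Lemma 3.9

In this proof, $C$ denotes absolute constants. For small $c_0$ we have $\alpha\Lambda\le1/2$ and $\beta\mu\le1$.

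Condition (4) at $x^\circ$ gives $V(x^\circ)\le\nu$. Since $V\ge0$, smoothness and strong convexity give
$$\|\nabla V(z)\|^2\le2MV(z),\qquad\|z-x^\circ\|^2\le4(V(z)+\nu).\tag{7}$$

*Step 1: removing the heterogeneity.* Define $\phi_i=\sum_j[(I-W)^\dagger]_{ij}\nabla f_j$. Each $\phi_i$ is $\Lambda$-Lipschitz with $\|\phi_i(x^\circ)\|\le\zeta$, and
$$\phi_i-\sum_jw_{ij}\phi_j=\nabla f_i-\nabla f.\tag{8}$$
Introduce the corrected iterates $z_j^s=x_j^s+\alpha\phi_j(x_j^s)$. Since $\alpha\Lambda\le1/2$,
$$\|z_j^s-x_j^s\|=\alpha\|\phi_j(x_j^s)\|\le2\alpha\|\phi_j(z_j^s)\|.\tag{9}$$

Consider one update of agent $i$. Write $x_j,z_j$ for the versions it reads, including its own, and $x^+,z^+$ for the result. Put $\bar z=\sum_j\tilde w_{ij}z_j$ and $\xi=g^k-\nabla f_i(x_i)$. From (2) and (8),
$$z^+=\bar z-\beta\big(\nabla f(\bar z)+\xi+e\big),\tag{10}$$
where
$$e=\nabla f(x_i)-\nabla f(\bar z)+\sum_jw_{ij}\big(\phi_j(x_j)-\phi_j(x_i)\big)-\frac{\phi_i(x^+)-\phi_i(x_i)}\gamma.$$

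Let $\Delta=\max_{j\in\mathcal N_i}\|z_j-z_i\|$ and $G=\zeta+\Lambda\|\bar z-x^\circ\|$. Then $\|z_j-\bar z\|\le2\Delta$, and (9) gives $\|x_j-\bar z\|\le4\Delta+2\alpha G$. Also,
$$\gamma^{-1}\|x^+-x_i\|\le\max_{j\in\mathcal N_i}\|x_j-x_i\|+\alpha\big(G+\Lambda\|x_i-\bar z\|+\|\xi\|\big).$$
Therefore
$$\|e\|\le C\Lambda(\Delta+\alpha G+\alpha\|\xi\|).\tag{11}$$

*Step 2: one update.* Write $\bar V=V(\bar z)$, and let $\mathbb E_k$ be conditional expectation given the iterates up to time $k$. By smoothness, (4), (7) and $\mathbb E_k\xi=0$,
$$\mathbb E_kV(z^+)\le\bar V-\beta\mu(\bar V-\nu)+\beta\sqrt{2M\bar V}\,\mathbb E_k\|e\|+\tfrac32M\beta^2\big(4L^2(\bar V+\nu)+\sigma^2+\mathbb E_k\|e\|^2\big).$$
We use $\sqrt{2M\bar V}\|e\|\le\frac\mu4\bar V+\frac{2M}\mu\|e\|^2$. By (7) and (11),
$$\mathbb E_k\|e\|^2\le C\Lambda^2\big(\Delta^2+\alpha^2(\zeta^2+\sigma^2)+\alpha^2\Lambda^2(\bar V+\nu)\big).$$
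The step size condition gives
$$M\Lambda^2\beta/\mu\le c_0\gamma\underline w,\qquad M\Lambda^4\alpha^2/\mu\le c_0\mu,\qquad ML^2\beta\le c_0\mu.$$
For small $c_0$, these bounds yield
$$\mathbb E_kV(z^+)\le\Big(1-\frac{\beta\mu}2\Big)\bar V+\frac{\gamma\underline w}8\Delta^2+\frac{\beta\mu}2\theta,\tag{12}$$
where
$$\theta=C\Big(\nu+\frac{M\beta\sigma^2}\mu+\frac{M\Lambda^2\alpha^2(\zeta^2+\sigma^2)}{\mu^2}\Big).$$

The disagreement $\Delta$ may be large, but the gap in Jensen's inequality pays for it. Since $\tilde w_{ii},\tilde w_{ij}\ge\gamma\underline w$ for $j\in\mathcal N_i$,
$$\sum_j\tilde w_{ij}V(z_j)-\bar V\ge\frac12\sum_j\tilde w_{ij}\|z_j-\bar z\|^2\ge\frac{\gamma\underline w}4\Delta^2.$$
Substitute this into (12) and take expectations. The indices read are deterministic, so
$$\mathbb EV(z_i^{k+1})-\theta\le\Big(1-\frac{\beta\mu}2\Big)\sum_j\tilde w_{ij}\Big(\mathbb EV\big(z_j^{s_{ij}^k}\big)-\theta\Big).$$

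*Step 3: epochs.* Let $V_0'$ be the maximum of $V$ over the corrected initial history. Induction on $k$ gives $\mathbb EV(z_i^k)\le\theta+V_0'$. Induction on epochs then gives
$$\mathbb EV(z_i^k)\le\theta+(1-\beta\mu/2)^{r(k)}V_0'.$$

Finally, let $x$ be an iterate and $z$ its corrected version. By (7), (9) and the step size condition,
$$V(x)\le2V(z)+M\|x-z\|^2\le3V(z)+\nu+8M\alpha^2\zeta^2.$$
The same holds with $x$ and $z$ exchanged. Applying these bounds at time $k$ and to the initial history, and using $\mu\le\Lambda$, proves the lemma. ∎

### B.4 Proof of Theorem 3.10

Take $U$ from Lemma 3.8(b), scaled so that $U\ge\operatorname{dist}^2(\cdot,\mathcal K_f)-\epsilon$. On $\{U\ge\epsilon\}$, the ratio $\langle\nabla U,\nabla f\rangle/U$ is positive and continuous. By dissipativity it is bounded away from zero at infinity. Hence, for some $0<\mu\le\min\{2b_1,L\}$,
$$\langle\nabla U,\nabla f\rangle\ge\mu(U-\epsilon)\quad\text{on }\mathbb R^d.$$

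Put $V=U+\eta\|x\|^2$ with $\eta=\mu\epsilon/(2b_2)$. Then $\langle\nabla V,\nabla f\rangle\ge\mu(V-2\epsilon)$. Let $M'$ be the smoothness constant of $V$, and put $\delta^2=\mu^2\epsilon/(2M')$. If $\sup_x\|\nabla\tilde f-\nabla f\|\le\delta$, then $\tilde f$ is dissipative and
$$\langle\nabla V,\nabla\tilde f\rangle\ge\mu(V-2\epsilon)-\delta\sqrt{2M'V}\ge\tfrac\mu2(V-5\epsilon).$$
Apply Lemma 3.9 to $V/(2\eta)$. This gives (5) and part (a) with $(1+5C_0)\epsilon$ in place of $\epsilon$. Since $C_0$ is absolute, we may rescale $\epsilon$.

For part (b), take $V=AU+\frac12\|x-x^*\|^2$. In a neighborhood of $x^*$, we have $\langle x-x^*,\nabla f(x)\rangle\ge c\|x-x^*\|^2$ for some $c>0$. Outside it, $\langle\nabla U,\nabla f\rangle\ge c'\|x-x^*\|^2$ for some $c'>0$, while $|\langle x-x^*,\nabla f(x)\rangle|\le L\|x-x^*\|^2$. Also $V(x)=O(\|x-x^*\|^2)$. So for large $A$, condition (4) holds with $\nu=0$ and some $\mu>0$. ∎

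### B.5 Proof of Theorem 3.12

The schedule stores a list of points in the links, moves them along the gradient flow, and then rebuilds the original list by convex combinations.

All estimates are made while the iterates lie in a fixed ball containing $P+\mathbb B_1$. They show inductively that the iterates never leave it. Constants in $O(\cdot)$ depend only on this ball, $W$ and the $f_i$.

*Step 1: reading a fixed buffer.* Let $\ell_i=1-w_{ii}$. Define a stochastic matrix $Q$ by $Q_{ii}=0$ and $Q_{ij}=w_{ij}/\ell_i$ for $j\ne i$. It is irreducible, with stationary distribution $\pi_i\propto\ell_i$.

A *sweep* consists of one update by each agent, in cyclic order. If agent $i$ reads the same neighbor values $y=(y_j)$ for $\tau$ sweeps, then
$$x_i(\tau)=\tilde w_{ii}^{\tau}x_i(0)+(1-\tilde w_{ii}^{\tau})(Qy)_i-\frac\alpha{\ell_i}(1-\tilde w_{ii})\sum_{s<\tau}\tilde w_{ii}^{\tau-1-s}\nabla f_i(x_i(s)).\tag{13}$$
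The last term is $O(\alpha)$ uniformly in $\tau$ and $\gamma$. Put
$$m=\Big\lceil\frac{2\log(1/\alpha)}{\gamma\min_i\ell_i}\Big\rceil,\qquad\text{so that}\quad\tilde w_{ii}^m\le\alpha^2.$$
For $\tau\ge m$ we get $x_i(\tau)=(Qy)_i+O(\alpha)$. Substituting this back into (13) gives
$$x_i(\tau)=(Qy)_i-\frac\alpha{\ell_i}\nabla f_i\big((Qy)_i\big)+O(\alpha^2)\qquad(\tau\ge2m).\tag{14}$$

*Step 2: lists.* Time is divided into rounds. If the graph without self-loops is not bipartite, all agents are *active* in every round. If it is bipartite, its two classes are active alternately. Inactive agents keep updating, with their buffers unchanged.

A *snapshot* records one iterate of each active agent. Each round reads a list of snapshots $(y^1,\dots,y^N)$ from the preceding round and produces a new list. This is possible because all neighbors of an active agent were active in the preceding round.

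By the convergence theorem for finite Markov chains, applied to each class in the bipartite case, there is $\varrho<1$ such that every snapshot satisfies
$$(Q^Jy)_i=\langle y\rangle+O(\varrho^J)\tag{15}$$
for all agents $i$ active $J$ rounds later. Here $\langle y\rangle$ is the average of the entries of $y$ with weights proportional to $\pi$.

We say that the system *holds $(q_1,\dots,q_N)$ with error $\eta$* if all entries of $y^a$ are within $\eta$ of $q_a$ for each $a$, and all current iterates are within $\eta$ of $q_N$. We use three operations.

**Copy.** For $a=1,\dots,N$ in turn, the active agents read $y^a$ for $2m$ sweeps and then record a snapshot. By (14), the same points are held with error $\eta+O(\alpha)$.

**Select.** Do the same with any chosen sequence of indices, and then perform a copy. The selected points are held with error $\eta+O(\alpha)$. In particular, points can be deleted or reordered.

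**Insert.** During a copy, record one extra snapshot $\lceil1/\gamma\rceil$ sweeps after the agents begin reading $y^a$. Write $q_0=q_N$. By (13), entry $i$ of the extra snapshot is within $\eta+O(\alpha)$ of
$$\vartheta_iq_{a-1}+(1-\vartheta_i)q_a,\qquad\vartheta_i=\tilde w_{ii}^{\lceil1/\gamma\rceil}\in[\underline w^2,e^{-\underline w}].$$
The lower bound on $\vartheta_i$ uses $\tilde w_{ii}\ge w_{ii}^\gamma$. Now perform $J$ copies. By (15), we have inserted the point $\vartheta q_{a-1}+(1-\vartheta)q_a$ for a single $\vartheta\in[\underline w^2,e^{-\underline w}]$, with total error $\eta+O(\varrho^J+J\alpha)$.

To insert a prescribed point of the segment, repeat this $J$ times, always in the subsegment containing that point. Then delete all new points except the last. The subsegments shrink geometrically, so the added error is $O(J\varrho_1^J+J^2\alpha)$ for some $\varrho_1<1$.

A convex combination of $N$ points can be formed by $N-1$ insertions, with selections making the required points adjacent. This proves the following.

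> **Rebuilding.** Fix $N$ and $\eta'>0$. For all small $\alpha$, a held list of $N$ points can be replaced by any $N$ points of its convex hull, with added error at most $\eta'$. The number of rounds and the lengths of the intermediate lists are bounded independently of $\alpha$, $\gamma$ and the points.

*Step 3: following the flow.* Fix a small $t>0$, and let $p_1,\dots,p_N\in P$ be a $t^2$-net of $P$. Suppose that $\alpha\le t^2$ and that these points are held with error $t^2$. Put $\kappa=n/\sum_i\ell_i$, and perform $T=\lfloor t/(\kappa\alpha)\rfloor$ copies.

Throughout, the $a$-th snapshot stays within $O(t)$ of $p_a$. By (14), each copy therefore acts on it as
$$y\mapsto Qy-\alpha v+O(\alpha t),\qquad v_i=\nabla f_i(p_a)/\ell_i.$$
We have $\sum_i\pi_iv_i=\kappa\nabla f(p_a)$. Also $\sum_{s<T}Q^s=T\mathbf1\pi^\top+O(1)$, even when $Q$ is periodic. Hence, after $T$ copies, the points $p_a-t\nabla f(p_a)$ are held with error $O(t^2)$.

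Next perform $J$ more copies, with $J$ large in terms of $t$. By (15), for small $\alpha$ the system now holds points
$$q_a=p_a-t\nabla f(p_a)+O(t^2)\tag{16}$$
with error at most $t^2/2$.

*Step 4: closing the cycle.* Let $S$ be $(-c)$-sustained with $c>0$. Given a unit vector $u$, choose $p_a$ within $t^2$ of its witness. By (16),
$$\langle u,q_a\rangle\ge h_P(u)+ct-O(t^2)>h_P(u)$$
for small $t$. Thus $P\subset\operatorname{int}\operatorname{conv}\{q_1,\dots,q_N\}$. Rebuilding with $\eta'=t^2/2$ restores $(p_1,\dots,p_N)$ with error $t^2$, so the cycle can be repeated forever. The parameters are chosen in the order $t$, $N$, $J$, $\alpha_0$.

To start, set $x_j^{a-N}=p_a$ for all $j$ and $a=1,\dots,N$. These values form the first list. Agents that are inactive in the first round read index $0$.

All iterates stay within $O(t)$ of $P$. In each cycle, every agent passes within $O(t)$ of every $p_a$. This gives properties 2 and 3 for small $t$.

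The list lengths are bounded independently of $\alpha$ and $\gamma$, so a round lasts at most a constant times $m$ iterations. No value read is more than two rounds old. Hence $D\le C\gamma^{-1}\log(1/\alpha)$, which gives property 1.

*Step 5: in-order schedules in the plane.* Let $p_1,\dots,p_N$ now be the vertices of the polygon $P$ in cyclic order. The witnesses are among them, so Steps 3 and 4 still apply. For small $t$, the $q_a$ form a convex polygon in the same cyclic order, with $P$ in its interior.

We rebuild by cutting this polygon successively along the lines that carry the edges of $P$. Each cut inserts the two intersection points and deletes the points beyond the line. At the end we delete everything except one copy of each vertex of $P$. This restores the list up to a cyclic shift. Only copies, insertions and deletions are used, so the schedule is in-order.

By (13), an agent always moves, up to error $O(t)$, along the segment between two consecutively read points. Such a segment either lies on the boundary of a convex polygon containing $P$, or has both ends in the closed outer half-plane of a cut. In both cases it avoids $\operatorname{int}P$. Hence all iterates are within $O(t)$ of $\partial P$.

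On a non-bipartite graph all agents follow the same segment at the same time, so $\bar x^k$ is also within $O(t)$ of $\partial P$. ∎

### B.6 Proof of Theorem 3.13

By Theorem 3.10 with $\sigma=0$, every run eventually stays in a ball that depends only on the problem. We consider only such late times.

Let $d_k$ be the diameter of $\{x_j^s:1\le j\le n,\ k-D\le s\le k\}$. Put $T_0=D+B\lceil1/\gamma\rceil$ and $T=nT_0$. We claim that
$$d_{k+T}\le(1-\varpi)d_k+O(\beta T),\qquad\varpi=\tfrac12\underline w^{\,n(1+\gamma T)}.\tag{17}$$

Dropping the gradients for $T$ iterations changes each iterate by $O(\beta T)$. It therefore suffices to treat pure averaging, projected on an arbitrary line. Normalize the values in the first window to have range $[0,1]$, and reflect if necessary so that $x_1^k\ge1/2$. Since $\tilde w_{ii}\ge\underline w^\gamma$, we have $x_1^s\ge\frac12\underline w^{\gamma T}$ on $[k,k+T]$.

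Suppose $x_j^s\ge v$ on $[k',k+T]$, and let $i$ be a neighbor of $j$. Agent $i$ updates at least $\lceil1/\gamma\rceil$ times in $[k'+D,k'+T_0)$, and each update contributes at least $\gamma\underline wv$. Hence $x_i^s\ge\underline w^{1+\gamma T}v$ on $[k'+T_0,k+T]$. After at most $n-1$ such hops, all values in the last window lie in $[\varpi,1]$. This proves (17).

We have $\gamma T\le n(\gamma D+2B)$. With $c=1/(5n^2\log(1/\underline w))$, it follows that $\varpi=\Omega(\alpha^{1/5})$ and $\beta T=O(\alpha\log(1/\alpha))$. So (17) gives $d_k=O(\alpha^{3/4})$ for large $k$.

In (10), we then have $\xi=0$ and $\Delta,\|e\|=O(\alpha^{3/4})$. Smoothness of $f$ gives
$$f(z^+)\le f(\bar z)-\beta\|\nabla f(\bar z)\|^2+O(\beta\alpha^{3/4}),\tag{18}$$
$$f(\bar z)\le\sum_j\tilde w_{ij}f(z_j)+\tfrac L2\gamma\Delta^2\le\max_jf(z_j)+O(\beta\sqrt\alpha).\tag{19}$$
Suppose $\|\nabla f(\bar z)\|^2$ exceeded a large multiple of $\sqrt\alpha$ at all late updates. Then the maximum of $f$ over the corrected iterates would fall by a fixed amount in each epoch, which is impossible. Since $\|\bar z-\bar x^k\|=O(\alpha^{3/4})$, the first assertion follows.

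Now let $x^*$ be the only stationary point, and put $\tilde F=f-f(x^*)$. For each $\nu>0$, compactness gives $\mu>0$ with $\|\nabla f\|^2\ge\mu(\tilde F-\nu)$ on the ball. By (18) and (19),
$$\tilde F(z^+)\le(1-\beta\mu)\max_j\tilde F(z_j)+\beta\mu\nu+O(\beta\sqrt\alpha).$$
Induction over epochs gives $\limsup_k\tilde F(z_i^k)\le\nu+O(\sqrt\alpha/\mu)$. Let $\alpha\to0$ and then $\nu\to0$. Since $x^*$ is the unique minimizer and $\|z_i^k-x_i^k\|=O(\alpha)$, the second assertion follows. ∎

### B.7 Proof of Theorem 3.15 and Corollary 3.17

Lemma 3.8 gives (b)$\Leftrightarrow$(c), and Theorem 3.10(a) gives (b)$\Rightarrow$(a).

Suppose (b) fails, and choose $p\in\mathcal K_f$ with $\operatorname{dist}(p,X)=2\eta>0$. For arbitrary $\delta>0$, put $\rho=\delta/(2L)$ and
$$\psi(x)=\min_y\big\{\delta\operatorname{dist}(y,\mathcal K_f)+L\|x-y\|^2\big\}.$$
This Moreau envelope is $2L$-smooth and satisfies $\|\nabla\psi\|\le\delta$. It equals $L\operatorname{dist}^2(\cdot,\mathcal K_f)$ on $S=\mathcal K_f+\mathbb B_\rho$.

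Let $x$ be a witness for $u$ in $\mathcal K_f$. Then $x+\rho u$ maximizes $\langle u,\cdot\rangle$ on $S$, and $\nabla\psi(x+\rho u)=\delta u$. Therefore
$$\langle u,\nabla(f-\psi)(x+\rho u)\rangle\le L\rho-\delta=-\delta/2.$$
So $S$ is a trap for $f-\psi$, and it contains $p$.

Apply Theorem 3.12 to $\tilde f_i=f_i-\psi$. For all small $\alpha$ and every $\beta\le\alpha$, it gives an $(n,D)$-bounded exact-gradient run with $\limsup_k\operatorname{dist}(x_i^k,X)\ge\eta$. Since $\delta$ was arbitrary, (a) fails with $\epsilon=\eta^2/2$, even in its restricted form.

In Corollary 3.17, the first case follows from Theorem 3.10. In the second, Theorem 3.13 gives the lower bound on $D_\epsilon$. A trap cannot be a single point, so it contains a point other than $x^*$, and Theorem 3.12 gives the upper bound. ∎

### B.8 Proof of Proposition 4.1

For (a), apply Lemma 3.8(a) with $U=\|x-x^*\|^2$.

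For (b), let $b$ be the coordinatewise maximum of $\mathcal K_f$, and let $y$ minimize the coercive function $f$ over $\{y\ge b\}$. If $y_l>b_l$, then $\partial_lf(y)=0$.

If $y_l=b_l$, then $\partial_lf(y)\ge0$. The witness $x$ for the $l$-th coordinate vector satisfies $x\le y$ and $x_l=y_l$. Since $\partial_lf$ is nonincreasing in the other coordinates, $\partial_lf(y)\le\partial_lf(x)\le0$.

Hence $y$ is stationary, and $x^*=y\ge b$. By symmetry, $x^*$ is at most the coordinatewise minimum of $\mathcal K_f$. Thus $\mathcal K_f=\{x^*\}$. ∎

### B.9 Proof of Proposition 4.2

We use the notation of Appendix B.5. Let $p_1,p_2,p_3$ form an equilateral triangle $P$ of circumradius $1$. Put $a_i=2(p_i-p_{i+1})$, with indices modulo $3$, so that $\sum_ia_i=0$.

*Creating a list with $H=0$.* Start from $x_i^0=p_1+a_i$, and let all agents read the initial values for $2m$ sweeps. By (14), they reach $x_i'=p_1-a_i/2+O(\alpha)$. The three snapshots
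$$(x_1^0,x_2^0,x_3^0),\qquad(x_1',x_2^0,x_3^0),\qquad(x_1',x_2',x_3^0)\tag{20}$$
can be read in order. Their averages are $p_1,p_2,p_3$, up to $O(\alpha)$. By (15), a bounded number of copies makes the system hold $(p_1,p_2,p_3)$ with error $t^2$. If these points form a trap, Step 5 of Appendix B.5 continues the run forever.

**Part (a).** Center $P$ at $(10,0)$. Let $\chi$ be a $C^\infty$ function equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Let $\Phi$ rotate the circle of radius $r\le1/2$ about each $p_a$ by the angle $\theta_a\chi(r)$, and fix all other points. Then $\Phi$ is a diffeomorphism equal to the identity outside three disjoint discs. Set
$$f_i=f=\tfrac12\|\Phi\|^2.$$
This function is smooth and dissipative. Since $\nabla f=(D\Phi)^\top\Phi$ and $(D\Phi)^{-1}$ is bounded, we have $\|\nabla f\|^2\ge cf$ for some $c>0$. So $f$ satisfies the PŁ condition, and $0$ is its only stationary point.

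The gradient at $p_a$ is $p_a$ rotated by $-\theta_a$. Choose $\theta_a$ so that it points to the center of $P$. The three vertices then form a trap. The initial points lie within $1+2\sqrt3<4.5$ of $(10,0)$. For small $t$ and $\alpha$, the whole run therefore stays within distance $5$ of $(10,0)$, and $\|x_i^k\|\ge5$.

**Part (b).** Center $P$ at the origin, and set
$$f(x)=-\tfrac12\|x\|^2+(\|x\|-2)_+^2,\qquad f_i(x)=f(x)+\langle a_i,x\rangle.$$
Each $f_i$ is $1$-smooth and bounded below, and $f$ is dissipative. Since $\nabla f(p_a)=-p_a$, the vertices form a trap.

Put $\varsigma=\alpha/(1-\alpha)$, and start all agents at $\varsigma p_1$. While the iterates stay in $\mathbb B_2$, substitution in (2) shows that $\tilde x_i=x_i+\varsigma a_i$ follows ADSGD for the common objective $-\frac12\|x\|^2$. Its initial values are $\varsigma(p_1+a_i)$. So (20) creates a list at scale $\varsigma$, which we now enlarge by copying.

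With a fixed buffer $y$, each update moves $\tilde x_i$ a fraction $\gamma(2/3-\alpha)$ of the way to $\varkappa(Qy)_i$, where $\varkappa=(1-3\alpha/2)^{-1}$. For $\alpha\le1/3$, the distance to this point shrinks by a factor $\alpha^2$ or better in $2m$ sweeps.

Consequently, all values in the $T$-th copy are $O(\varsigma\varkappa^T)$, and this copy acts as $y\mapsto\varkappa Qy+O(\alpha^2\varsigma\varkappa^T)$. The nontrivial eigenvalues of $Q$ equal $-1/2$. After $T$ copies, the entries of the $a$-th snapshot are therefore
$$\varsigma\varkappa^T\big(p_a+O(\alpha+2^{-T}+T\alpha^2)\big).$$

Stop at the first $T$ with $\varsigma\varkappa^T\ge1$, so that $T=\Theta(\alpha^{-1}\log(1/\alpha))$. For small $\alpha$, the iterates have remained in $\mathbb B_2$. In the original variables, the system holds $(p_1,p_2,p_3)$ with error $O(\alpha\log(1/\alpha))\le t^2$.

From then on, Step 5 of Appendix B.5 keeps $\bar x^k$ within $O(t)$ of $\partial P$. The inradius of $P$ is $1/2$, so for small $t$ we have $\|\nabla f(\bar x^k)\|=\|\bar x^k\|\ge1/3$ for all large $k$. ∎
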